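\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\vd}{\,\mathrm{d}}
\newcommand{\OP}{O_{\PP}}
\newcommand{\oP}{o_{\PP}}
\newcommand{\Xk}{X_{t_k}}
\newcommand{\Xkk}{X_{t_{k+1}}}
\newcommand{\ut}{\underline{t}}
\newcommand{\convl}[1][]{\xrightarrow[#1]{\mathrm{law}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Drift estimation of the threshold Ornstein-Uhlenbeck process without ergodicity: limit laws and sharp sampling conditions}
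\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A threshold Ornstein-Uhlenbeck process has an affine drift and a constant volatility on each side of a given level. Mazzonetto and Pigato proved that the discretized maximum likelihood estimator of its drift is asymptotically normal if the process is ergodic and stationary, and if the horizon $T$ and the lag $\Delta$ satisfy $T\Delta\to0$. We treat all values of the parameters, hence also null recurrent and transient processes. We determine which drift parameters can be estimated, with their rates and limit laws. A single estimator, which uses no knowledge of the regime or of the volatilities, attains these limits whenever $T\to\infty$ and $\Delta\to0$. After normalization, it differs from the continuous-time maximum likelihood estimator by $\OP(\Delta^{1/4})$. For the discretized estimator we find, in each regime, a sampling condition that is necessary and sufficient. We also obtain the limit of the exact likelihood ratio of the sample.
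\end{abstract}

\bigskip
\noindent\textbf{AMS 2020:} primary: 62M05; secondary: 62F12; 60J55; 60J60.

\section{Introduction}

Given a Brownian motion $W$ and a level $r\in\RR$, the threshold Ornstein-Uhlenbeck (OU) process is the unique strong solution \cite{legall} of
\begin{equation}\label{eq:sde}
X_t=X_0+\int_0^t\sigma(X_s)\vd W_s+\int_0^t\big(b(X_s)-a(X_s)X_s\big)\vd s,\qquad t\ge0,
\end{equation}
where $(a,b,\sigma)(x)$ equals $(a_+,b_+,\sigma_+)$ for $x\ge r$ and $(a_-,b_-,\sigma_-)$ for $x<r$. The level is known, while $a_\pm,b_\pm\in\RR$ and $\sigma_\pm>0$ are not. Passing from $X$ to $X-r$ replaces $b_\pm$ by $b_\pm-a_\pm r$, so we take $r=0$ throughout. The drift is then continuous exactly when $b_+=b_-$.

Each of the two \emph{sides} $I_+=[0,\infty)$ and $I_-=(-\infty,0)$ has one of four types:
\begin{center}
\begin{tabular}{ll}
\emph{restoring} & if $a_\pm>0$, or $a_\pm=0$ and $\pm b_\pm<0$;\\
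\emph{neutral} & if $a_\pm=b_\pm=0$;\\
\emph{ballistic} & if $a_\pm=0$ and $\pm b_\pm>0$;\\
\emph{explosive} & if $a_\pm<0$.
\end{tabular}
\end{center}
The process is ergodic if both sides are restoring. It is transient if some side is ballistic or explosive, and null recurrent in the remaining cases.

Suppose that $X$ is observed with lag $\Delta$ up to time $T$. The main theorem of Mazzonetto and Pigato \cite[Theorem~2]{MP} states that the discretized maximum likelihood estimator (MLE) of $(a_\pm,b_\pm)$ is asymptotically normal at rate $\sqrt T$. It assumes ergodicity, stationarity and $T\Delta\to0$. Ergodicity is a restriction on the very parameters to be estimated, and it is not always plausible. For instance, the quasi-likelihood fit to US interest rates in \cite[Section~3.3]{MP} has almost no drift below the threshold, which is close to a null recurrent model.

In this paper the parameters and the starting point are arbitrary, and we prove the following.
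\begin{itemize}
\item The drift on a side can be estimated consistently if and only if the path spends infinite time there. Theorem~\ref{th:cont} gives the rates and the limit laws of the continuous-time MLE.
\item Our main result, Theorem~\ref{th:main}, gives one estimator, computed from the discrete sample, which has these limit laws in every regime. Only $T\to\infty$ and $\Delta\to0$ are assumed. Moreover, the exact local likelihood ratios of the sample and of the full path have the same limit.
\item Theorem~\ref{th:euler} gives the leading bias of the estimator of \cite{MP} in every regime, and hence the exact sampling condition under which it has these limit laws. In the ergodic case, $T\Delta\to0$ is necessary if the drift jumps. If it does not, the exact condition is $T\Delta^2\to0$.
\end{itemize}
Table~\ref{tab} summarizes the rates and the conditions.

\begin{table}[ht]
\centering\small
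\begin{tabular}{l|l|c|c|l|c|c}
 & & \multicolumn{2}{c|}{rate for} & & \multicolumn{2}{c}{condition if}\\
regime & side & $a_\pm$ & $b_\pm$ & limit law & $b_+\ne b_-$ & $b_+=b_-$\\\hline
ergodic & restoring & $T^{1/2}$ & $T^{1/2}$ & normal & $T\Delta\to0$ & $T\Delta^2\to0$\\
null rec. & restoring & $T^{1/4}$ & $T^{1/4}$ & mixed normal & $T\Delta^2\to0$ & $T\Delta^4\to0$\\
null rec. & neutral & $T$ & $T^{1/2}$ & unit root type & \multicolumn{2}{c}{none}\\
transient & ballistic & $T^{3/2}$ & $T^{1/2}$ & normal & \multicolumn{2}{c}{none}\\
transient & explosive & $e^{|a_\pm|T}$ & $T^{1/2}$ & mixed normal & \multicolumn{2}{c}{$\Delta e^{|a_\pm|T}\to0$}
\end{tabular}
\caption{Asymptotics as $T\to\infty$ and $\Delta\to0$. The transient rows refer to the side through which the path escapes. The conditions are necessary and sufficient for the discretized MLE. The estimator of Theorem~\ref{th:main} needs none of them.}
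\label{tab}
\end{table}

The proofs rest on two ideas. First, we continue the functions $y$ and $y^2$ across the threshold so that their conditional means are exactly those of an ordinary OU process. Only the steps that cross the threshold then need a correction. Second, we bound all sums over such steps by the expected local time. This takes the place of the stationary law and works in every regime.

\paragraph{Literature review.}
Ergodic threshold diffusions observed in continuous time are studied in \cite{kutoyants,suchan}. Mazzonetto and Nieto \cite{MN} extend the discrete-time theory of \cite{MP} to threshold CKLS processes, again under stationarity and $T\Delta\to0$. Han and Zhang \cite{HZ} use least squares for several regimes, and Hu and Xi \cite{HX} use moment estimators at a fixed lag. Both works rely on ergodicity.

The closest non-ergodic result is due to Lejay and Pigato \cite{LP}. They cover all regimes of the submodel where $a_\pm=0$ is known, with continuous observations, and they find the rate $T^{1/4}$. Theorem~\ref{th:cont} follows their classification. In \cite[Remark~1 of the arXiv version]{LP} they single out the joint limit in horizon and frequency as a hard problem, because the available approximations of local time are not uniform in $T$. Brutsche, Hahn and Rohde \cite{BHR} estimate the threshold of the driftless process from discrete data. For non-stationary threshold autoregressions see \cite{PCT,LLS,GTY}. In particular, \cite{GTY} treats the time series analogue of a restoring side facing a neutral one.

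For non-ergodic diffusions without threshold we refer to \cite{HK,jacod}, and to \cite{shimizu} for the sampled explosive OU process. Our estimator solves martingale estimating equations in the sense of \cite{BS}. The idea of making such equations exact through eigenfunctions of the generator is due to Kessler and S{\o}rensen \cite{KeS}. The transfer of a likelihood expansion to a coarser observation by conditioning goes back to \cite{LCY}; see \cite[Proposition~3.5]{cheng} for a recent use with ergodic diffusions. We know of no earlier long-time limit law for drift estimators of a discretely observed non-ergodic threshold diffusion.

\paragraph{Outline.}
Section~\ref{sec:main} defines the estimators and states the three theorems. Section~\ref{sec:test} derives confidence regions and revisits the threshold test of \cite{MP}. All proofs are in Appendix~\ref{sec:proofs}.

\section{Likelihood estimation in all regimes}\label{sec:main}

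Let $X_0=x_0$ be deterministic. A random starting point independent of $W$ is covered by conditioning, likelihoods being then conditional on $X_0$. Set
\[
f(x)=\begin{pmatrix}-x\\1\end{pmatrix},\qquad f_\pm=f\,\ind{I_\pm},\qquad
\theta_\pm=\begin{pmatrix}a_\pm\\b_\pm\end{pmatrix},
\]
so that the drift is $\mu=f_+\cdot\theta_++f_-\cdot\theta_-$. We normalize the scale function and the speed measure by
\[
S(0)=0,\qquad S'(x)=\exp\Big(-\int_0^x\frac{2\mu(y)}{\sigma(y)^2}\vd y\Big),\qquad
m(\mathrm{d}x)=\frac{\mathrm{d}x}{\sigma(x)^2S'(x)}.
\]
For a restoring side, $J_\pm=\int f_\pm f_\pm^\top\vd m$ is finite and positive definite. For $T\ge1$ let
\[
\ell_T=T\ \text{ (ergodic case)},\qquad
\ell_T=\sqrt T\ \text{ (null recurrent case)},\qquad
\ell_T=1\ \text{ (transient case)}.
\]
This is the order of the local time at the threshold.

Let $H^\pm_T=\int_0^T\ind{I_\pm}(X_t)\vd t$ and $A_\pm=\{H^\pm_\infty=\infty\}$. We call a side \emph{active} if $\PP(A_\pm)>0$. In the recurrent cases $\PP(A_\pm)=1$. In the transient case $A_\pm=\{X_t\to\pm\infty\}$ a.s., and the active sides are the ballistic and explosive ones. Thus each active side corresponds to a row of Table~\ref{tab}. We denote by $D^\pm_T$ the diagonal $2\times2$ matrix of the two rates in that row.

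\subsection{Continuous time observations}

Define
\[
Q^\pm_T=\int_0^Tf_\pm f_\pm^\top(X_t)\vd t,\qquad M^\pm_T=\int_0^Tf_\pm(X_t)\vd W_t .
\]
By \cite[Theorem~1]{MP}, when $H_T^\pm>0$ the likelihood and the quasi-likelihood are both maximized at
\begin{equation}\label{eq:mle}
\theta^\pm_T=(Q^\pm_T)^{-1}\int_0^Tf_\pm(X_t)\vd X_t=\theta_\pm+\sigma_\pm(Q^\pm_T)^{-1}M^\pm_T .
\end{equation}

To describe the limits, take a Brownian motion $B$ and standard Gaussian vectors $\cN_\pm$ in $\RR^2$, with $B,\cN_+,\cN_-,X$ independent. In the ergodic case let $\Lambda=1/m(\RR)$. If both sides are neutral, let $Y$ solve $Y_t=\int_0^t\sigma(Y_s)\vd B_s$. If $I_\pm$ is neutral and $I_\mp$ is restoring, let
\begin{equation}\label{eq:Y}
Y_t=\sigma_\pm\Big(B_t\pm\max_{s\le t}(\mp B_s)\Big),\qquad \Lambda=2\sigma_\pm\max_{s\le1}(\mp B_s).
\end{equation}
For an active side, set $\Gamma_\pm=0$ outside $A_\pm$, and on $A_\pm$
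\[
\Gamma_\pm=
\begin{cases}
\Lambda J_\pm&\text{(restoring)},\\[2pt]
\int_0^1f_\pm f_\pm^\top(Y_t)\vd t&\text{(neutral)},\\[4pt]
\begin{pmatrix}b_\pm^2/3&-b_\pm/2\\-b_\pm/2&1\end{pmatrix}&\text{(ballistic)},\\[12pt]
\diag\big(\zeta_\pm^2/(2|a_\pm|),\,1\big),\quad \zeta_\pm=\lim_{t\to\infty}e^{a_\pm t}X_t&\text{(explosive)}.
\end{cases}
\]
Finally, let $\Xi_\pm=\int_0^1f_\pm(Y_t)\vd B_t$ if the side is neutral, and $\Xi_\pm=\Gamma_\pm^{1/2}\cN_\pm$ otherwise.

\begin{theorem}\label{th:cont}
Let $a_\pm,b_\pm\in\RR$ and $\sigma_\pm>0$. The convergences below hold jointly over the active sides, and they are stable unless $X$ is null recurrent.
\begin{enumerate}[i)]
\item On $A_\pm$ the matrix $\Gamma_\pm$ is a.s.\ well defined and positive definite. Moreover,
\[
\Big((D^\pm_T)^{-1}Q^\pm_T(D^\pm_T)^{-1},\ (D^\pm_T)^{-1}M^\pm_T\Big)\convl[T\to\infty](\Gamma_\pm,\Xi_\pm).
\]
\item Jointly with i),
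\begin{equation}\label{eq:limit}
\ind{A_\pm}D^\pm_T(\theta^\pm_T-\theta_\pm)\convl[T\to\infty]\ind{A_\pm}\,\sigma_\pm\Gamma_\pm^{-1}\Xi_\pm .
\end{equation}
\item Suppose $\PP(A_\pm^c)>0$, and let $\PP'$ be the law of $X$ when $\theta_\pm$ alone is changed to some $\theta'_\pm\ne\theta_\pm$. No estimator based on $(X_t)_{t\le T}$ converges in probability on $A_\pm^c$ both to $\theta_\pm$ under $\PP$ and to $\theta'_\pm$ under $\PP'$.
\end{enumerate}
\end{theorem}

The ergodic case is \cite[Theorem~1]{MP}. In the transient case, the limits have the form familiar from the model without threshold.

\subsection{Discrete observations}

We now observe $X$ at the times $t_k=k\Delta$, $k=0,\dots,N$, where $\Delta=\Delta_N$ and $T=T_N=N\Delta_N$. Sums over $k$ run from $0$ to $N-1$ unless stated otherwise. Let
\[
Q^\pm_{T,N}=\Delta\sum_kf_\pm f_\pm^\top(\Xk),\qquad H^\pm_{T,N}=\Delta\sum_k\ind{I_\pm}(\Xk).
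\]
The discretized MLE of \cite{MP} is
\[
\widehat\theta^\pm_N=(Q^\pm_{T,N})^{-1}\sum_kf_\pm(\Xk)(\Xkk-\Xk).
\]

We correct it as follows. Write $\eta=(\theta_+,\sigma_+^2,\theta_-,\sigma_-^2)$ for a generic point of $\cH=(\RR^2\times(0,\infty))^2$, and $\mathcal L_\eta g=\frac12\sigma^2g''+\mu g'$ for its generator. Let $\phi_\pm(\cdot\,;\eta)$ and $\psi_\pm(\cdot\,;\eta)$ be the $C^1$ functions on $\RR$ which satisfy, away from $0$,
\begin{equation}\label{eq:ode}
\mathcal L_\eta\phi_\pm=b_\pm-a_\pm\phi_\pm,\qquad
\mathcal L_\eta\psi_\pm=\sigma_\pm^2+2b_\pm\phi_\pm-2a_\pm\psi_\pm,
\end{equation}
with $\phi_\pm(0)=\psi_\pm(0)=\psi_\pm'(0)=0$ and $\phi_\pm'(0)=1$. On $I_\pm$ they are simply $\phi_\pm(y)=y$ and $\psi_\pm(y)=y^2$. On $I_\mp$ they are everywhere convergent power series. For example, $\phi_\pm(y)=\sum_nc_ny^n$ there, with $c_0=0$, $c_1=1$ and
\begin{equation}\label{eq:series}
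\tfrac12\sigma_\mp^2(n+1)(n+2)\,c_{n+2}=b_\pm\ind{\{n=0\}}-(n+1)b_\mp c_{n+1}+(na_\mp-a_\pm)c_n .
\end{equation}
We substitute $\phi_\pm(\Xkk)$ for $\Xkk$ and $\psi_\pm(\Xkk)$ for $\Xkk^2$ in the least squares formulas:
\begin{align*}
\vartheta^\pm_N(\eta)&=(Q^\pm_{T,N})^{-1}\sum_kf_\pm(\Xk)\big(\phi_\pm(\Xkk;\eta)-\Xk\big),\\
v^\pm_N(\eta)&=\frac1{H^\pm_{T,N}}\Big[\sum_k\ind{I_\pm}(\Xk)\big(\psi_\pm(\Xkk;\eta)-2\Xk\phi_\pm(\Xkk;\eta)+\Xk^2\big)\\
&\hspace{5cm}-\Delta\,\vartheta^\pm_N(\eta)^\top Q^\pm_{T,N}\,\vartheta^\pm_N(\eta)\Big].
\end{align*}
Let $\rho(z)=(1-e^{-z})/z$, with $\rho(0)=1$. For an ordinary OU process with parameters $\theta=(a,b)^\top$ and $\sigma^2$, the regression coefficients and the residual variance, divided by $\Delta$, are
\[
G_\Delta(\theta,\sigma^2)=\big(\rho(a\Delta)\theta,\ \rho(2a\Delta)\sigma^2\big).
\]
If $\Delta\vartheta_1<1$ and $v>0$, the inverse $G_\Delta^{-1}(\vartheta,v)$ is given by
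\begin{equation}\label{eq:Ginv}
a=-\Delta^{-1}\log(1-\Delta\vartheta_1),\qquad b=\vartheta_2/\rho(a\Delta),\qquad\sigma^2=v/\rho(2a\Delta).
\end{equation}
Define the random map $\Phi_N\colon\cH\to\cH$ by
\[
\Phi_N(\eta)=\Big(G_\Delta^{-1}\big(\vartheta^+_N(\eta),v^+_N(\eta)\big),\ G_\Delta^{-1}\big(\vartheta^-_N(\eta),v^-_N(\eta)\big)\Big),
\]
where a block that is undefined is replaced by $(0,0,1)$. Start from $\eta^{(0)}=(0,0,1,0,0,1)$ and let $\eta^{(j+1)}=\Phi_N(\eta^{(j)})$. Note that $\vartheta^\pm_N(\eta^{(0)})=\widehat\theta^\pm_N$. The \emph{corrected estimator} is
\[
\widetilde\eta_N=\big(\widetilde\theta^+_N,\widetilde\sigma_{+,N}^2,\widetilde\theta^-_N,\widetilde\sigma_{-,N}^2\big)=\lim_{j\to\infty}\eta^{(j)},
\]
with $\widetilde\eta_N=\eta^{(0)}$ if there is no limit in $\cH$.

We say that $\xi_N=\OP(\delta_N)$ \emph{on} an event $A$ if $\xi_N$ is defined on $A$ outside a set of vanishing probability, and $\ind{A}\xi_N=\OP(\delta_N)$.

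\begin{theorem}\label{th:main}
Let $a_\pm,b_\pm\in\RR$ and $\sigma_\pm>0$, and assume only that $T_N\to\infty$ and $\Delta_N\to0$.
\begin{enumerate}[i)]
\item The iterates $\eta^{(j)}$ converge in $\cH$ with probability tending to one. For each active side, on $A_\pm$, we have $\widetilde\sigma^2_{\pm,N}\to\sigma_\pm^2$ in probability and
\[
D^\pm_{T_N}\big(\widetilde\theta^\pm_N-\theta^\pm_{T_N}\big)=\OP\big(\Delta_N^{1/4}\big).
\]
\item Items i) and ii) of Theorem~\ref{th:cont} hold along $T=T_N$, with $Q^\pm_{T,N}$ and $\widetilde\theta^\pm_N$ in place of $Q^\pm_T$ and $\theta^\pm_T$.
\item For each active side fix $h_\pm\in\RR^2$, and perturb $\theta_\pm$ into $\theta_\pm+(D^\pm_{T_N})^{-1}h_\pm$. Let $\cR_N$ and $\cR^c_N$ be the likelihood ratios of the perturbed model to the true one, for the sample $(\Xk)_{k\le N}$ and for the path $(X_t)_{t\le T_N}$ respectively. Then $\EE|\cR_N-\cR^c_N|\to0$, and
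\begin{equation}\label{eq:LR}
\log\cR_N\convl[N\to\infty]\sum_{\pm\ \mathrm{active}}\Big(\frac{h_\pm\cdot\Xi_\pm}{\sigma_\pm}-\frac{h_\pm^\top\Gamma_\pm h_\pm}{2\sigma_\pm^2}\Big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
The exponent $1/4$ is the one found in \cite[Theorem~3]{MP} for $\widehat\theta_N^\pm$ at a fixed horizon. By Item i), the corrected estimator keeps this accuracy however fast the horizon grows.
\end{remark}

\begin{remark}
The expansion in \cite[Theorem~2]{MP} concerns a discretized Girsanov weight, whereas $\cR_N$ is the true likelihood ratio of the data. In the ergodic case, \eqref{eq:LR} is local asymptotic normality. The limit is of mixed normal type whenever no active side is neutral.
\end{remark}

We now return to the uncorrected estimator. Let $\mathbf e=(0,1)^\top$. For each active side, define a size $\epsilon^\pm_N$ and a vector $\mathfrak b_\pm$ as follows.
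\begin{center}
\renewcommand{\arraystretch}{2}
\begin{tabular}{l|c|c}
side & $\epsilon^\pm_N$ & $\mathfrak b_\pm$\\\hline
restoring, $b_+\ne b_-$ & $\sqrt{\ell_T\Delta}$ &
$-\dfrac{2\sqrt2\,(b_\pm-b_\mp)}{3\sqrt\pi\,(\sigma_++\sigma_-)}\,J_\pm^{-1}\mathbf e$\\
restoring, $b_+=b_-$ & $\sqrt{\ell_T}\,\Delta$ &
$-\dfrac{a_\pm}2\,\theta_\pm-\dfrac{(a_+-a_-)\,\sigma_\mp}{4(\sigma_++\sigma_-)}\,J_\pm^{-1}\mathbf e$\\
explosive & $\Delta e^{|a_\pm|T}$ & $(-a_\pm^2/2,\ 0)^\top$\\
neutral or ballistic & $0$ & $0$
\end{tabular}
\end{center}

\begin{theorem}\label{th:euler}
Assume $T_N\to\infty$ and $\Delta_N\to0$, and consider an active side.
\begin{enumerate}[i)]
\item On $A_\pm$, the estimator $\widehat\theta^\pm_N$ is consistent and
\[
D^\pm_{T_N}\big(\widehat\theta^\pm_N-\theta^\pm_{T_N}\big)=\epsilon^\pm_N\big(\mathfrak b_\pm+\oP(1)\big)+\OP\big(\Delta_N^{1/4}\big).
\]
\item The sequence $\ind{A_\pm}D^\pm_{T_N}(\widehat\theta^\pm_N-\theta_\pm)$ has the limit law \eqref{eq:limit} if and only if $\epsilon^\pm_N\to0$. This is the condition in Table~\ref{tab}.
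\end{enumerate}
\end{theorem}

\begin{remark}
As in \cite[Theorem~2]{MP}, there is one known threshold and the lag is $T_N/N$. All statements are for fixed parameters. We make no claim of uniformity near the boundaries between regimes.
\end{remark}

\section{Confidence regions and testing}\label{sec:test}

The rates in Table~\ref{tab} depend on the unknown regime, but they cancel in self-normalized statistics.

\begin{corollary}\label{cor}
Assume $T_N\to\infty$ and $\Delta_N\to0$.
\begin{enumerate}[i)]
\item For an active side with $\theta_\pm\ne0$, conditionally on $A_\pm$,
\[
\widetilde\sigma_{\pm,N}^{-2}\,(\widetilde\theta^\pm_N-\theta_\pm)^\top Q^\pm_{T,N}\,(\widetilde\theta^\pm_N-\theta_\pm)\convl[N\to\infty]\chi^2_2 .
\]
\item If $\theta_+=\theta_-$ and $a_\pm>0$, then
\[
(\widehat\theta^+_N-\widehat\theta^-_N)^\top\Big(\widetilde\sigma_{+,N}^2(Q^+_{T,N})^{-1}+\widetilde\sigma_{-,N}^2(Q^-_{T,N})^{-1}\Big)^{-1}(\widehat\theta^+_N-\widehat\theta^-_N)\convl[N\to\infty]\chi^2_2 .
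\]
\end{enumerate}
\end{corollary}

Item i) defines a confidence ellipse for $\theta_\pm$. Once the single point $0$ is added to it, its asymptotic coverage on $A_\pm$ is at least the nominal one for every value of the parameters. So one need not decide beforehand whether the process is ergodic.

Item ii) concerns the Wald statistic of \cite[Section~3.2]{MP}, with our volatility estimates plugged in. For a given threshold, the test keeps its asymptotic level without stationarity and without $T\Delta\to0$, because the biases on the two sides cancel under the null hypothesis.

\appendix
\section{Proofs}\label{sec:proofs}

We write $\PP_x$ and $\EE_x$ for the process started at $x$, and $\bar\sigma=\sigma_+\vee\sigma_-$. Constants $C$ may change from line to line. They do not depend on $T$, $\Delta$ or the space variables.

\subsection{The regimes and the local time}

We use the following classical facts on one-dimensional diffusions; see \cite[Section~5.5]{KS}, \cite[Chapter~VI]{RY} and \cite[Sections~4.11, 5.4 and 6.8]{IM}.
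\begin{enumerate}
\item[(F1)] $X$ is recurrent if and only if $S(\pm\infty)=\pm\infty$. Otherwise $X_t$ tends a.s.\ to $+\infty$ or $-\infty$, and the limit $\pm\infty$ has positive probability if and only if $S(\pm\infty)$ is finite.
\item[(F2)] The local times $L^y_t$ satisfy $\int_0^tg(X_s)\vd s=\int g(y)L^y_t\,\sigma(y)^{-2}\vd y$. Write $L_t=L^0_t$. With respect to $m$, the process has a transition density $q_t(x,y)$ which is continuous on $(0,\infty)\times\RR^2$, and $\EE_xL_t=\int_0^tq_s(x,0)\vd s$.
\item[(F3)] If $X$ is recurrent and $g\in L^1(m)$, then a.s.\ $L_T\to\infty$ and $L_T^{-1}\int_0^Tg(X_t)\vd t\to\int g\vd m$.
\end{enumerate}
On $I_\pm$ we have $S'(x)=\exp((a_\pm x^2-2b_\pm x)/\sigma_\pm^2)$. Hence $S(\pm\infty)$ is finite exactly for ballistic and explosive sides, and $m(I_\pm)$ is finite exactly for restoring sides. This gives the classification used above. It also gives $|S(y)|+1/S'(y)\le Ce^{Cy^2}$.

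Extend $\ell$ by $\ell_t=\sqrt t$ for $t<1$. The function $\ell$ is nondecreasing.

\begin{lemma}\label{lem:loc}
For all $t>0$ and $x,y\in\RR$, we have $\EE_xL^y_t\le Ce^{Cy^2}\ell_t$.
\end{lemma}

\begin{proof}
By the strong Markov property at the hitting time of $y$, we may take $x=y$. For $t\le1$, Tanaka's formula and the linear growth of $\mu$ give
\[
\EE_yL^y_t\le\bar\sigma\sqrt t+2\,\EE_y\int_0^t|\mu(X_s)|\vd s\le C(1+|y|)\sqrt t .
\]
Summing over unit intervals settles the ergodic case.

In the other cases we may assume, by symmetry, that $S(+\infty)<\infty$ (transient case) or that $I_+$ is neutral (null recurrent case). Let $\tau$ be the minimum of $t$ and the exit time from $[-n,n]$. Tanaka's formula for the local martingale $S(X)$ gives
\[
\tfrac12S'(y)\,\EE_yL^y_\tau=\EE_y\big[(S(X_\tau)-S(y))\vee0\big]\le|S(y)|+\EE_y[S(X_\tau)\vee0].
\]
In the transient case the last term is at most $S(+\infty)$. In the null recurrent case, $S(x)\vee0=x\vee0$ and $(X\vee0)^2-\sigma_+^2H^+$ is a local martingale. The last term is then at most $(y^2+\sigma_+^2t)^{1/2}$. Let $n\to\infty$.
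\end{proof}

\subsection{Proof of Theorem~\ref{th:cont}}

We use the following central limit theorem \cite{vZ}. Let $M$ be a vector-valued continuous local martingale, and let $K_T\to0$ be deterministic invertible matrices such that $K_T\langle M\rangle_TK_T^\top\to\Gamma$ in probability. Then $K_TM_T\to\Gamma^{1/2}\cN$ stably, where $\cN$ is an independent standard Gaussian vector.

\begin{proof}[Proof of Items i) and ii)]
We have $\langle M^\pm\rangle=Q^\pm$ and $\langle M^+,M^-\rangle=0$. In the ergodic and transient cases it therefore suffices to find the a.s.\ limit of the normalized $Q^\pm_T$.

\emph{Ergodic case.} By (F3), $L_T/T\to\Lambda$ and $Q^\pm_T/T\to\Lambda J_\pm$.

\emph{Transient case.} Suppose, say, that $I_+$ is active. Outside $A_+$ the matrix $Q^+_T$ is eventually constant, so its normalized limit is $0$. On $A_+$ the path is eventually positive.

If the side is ballistic, then $X_t/t\to b_+$ on $A_+$, and integration gives $\Gamma_+$. Its determinant is $b_+^2/12>0$.

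If the side is explosive, then for each integer $n$, on the event $\{X_t>0\text{ for all }t\ge n\}$,
\[
e^{a_+t}X_t\longrightarrow e^{a_+n}\Big(X_n-\frac{b_+}{a_+}\Big)+\sigma_+\int_n^\infty e^{a_+s}\vd W_s .
\]
Given the past at time $n$, the right-hand side is a nondegenerate Gaussian variable. Hence $\zeta_+$ exists and is nonzero a.s.\ on $A_+$. On this event, $e^{2a_+T}\int_0^TX_t^2\vd t\to\zeta_+^2/(2|a_+|)$, $e^{a_+T}T^{-1/2}\int_0^TX_t\vd t\to0$ and $H^+_T/T\to1$, as required.

\emph{Two neutral sides.} If $x_0=0$, then $T^{-1/2}(X_{Tt},W_{Tt})_{t\ge0}$ has the law of $(Y,B)$. So, for every $T$, the processes $(Q^\pm_{Tt},M^\pm_{Tt})_{t\ge0}$, normalized by $D^\pm_T$, have the joint law of the continuous processes
\[
\Big(\int_0^tf_\pm f_\pm^\top(Y_s)\vd s,\ \int_0^tf_\pm(Y_s)\vd B_s\Big)_{t\ge0}.
\]
For general $x_0$, apply this after the hitting time $\tau<\infty$ of $0$. The contribution of $[0,\tau]$ vanishes after normalization, and $(T-\tau)/T\to1$. Both matrices $\Gamma_\pm$ are positive definite, because $Y$ enters both sides immediately and its occupation measure has no atoms.

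\emph{One neutral side.} Let $I_+$ be neutral and $I_-$ restoring. By (F3) and Lemma~\ref{lem:loc},
\begin{equation}\label{eq:Qminus}
Q^-_T=L_T\big(J_-+o(1)\big)\ \text{ a.s.},\qquad L_T=\OP(\sqrt T).
\end{equation}
In particular, $\sup_{t\le1}|H^+_{Tt}/T-t|\to0$ in probability. Fix $z\in\RR^2\setminus\{0\}$. By Knight's theorem \cite[Theorem~3.4.13]{KS}, there are independent Brownian motions $\beta,\beta'$ such that
\[
\int_0^t\ind{I_+}(X_s)\vd W_s=\beta(H^+_t),\qquad z\cdot M^-_t=\beta'(z^\top Q^-_tz).
\]
Then $B^T_t=T^{-1/2}\beta(Tt)$ and $\check B^T_t=T^{-1/4}\beta'(\sqrt T\,t)$ are independent Brownian motions. Build $Y^T$ and $\Lambda^T$ from $B^T$ as in \eqref{eq:Y}. Tanaka's formula reads
\[
X_t\vee0=x_0\vee0+\sigma_+\beta(H^+_t)+\tfrac12L_t .
\]
By Skorokhod's lemma \cite[Lemma~3.6.14]{KS} and the Lipschitz continuity of the reflection map,
\begin{equation}\label{eq:skor}
\sup_{t\le1}\big|T^{-1/2}(X_{Tt}\vee0)-Y^T_t\big|+\big|T^{-1/2}L_T-\Lambda^T\big|=\oP(1).
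\end{equation}
Up to $\oP(1)$, the normalized $Q^+_T$ is therefore $\int_0^1ff^\top(Y^T_t)\vd t$, and the second coordinate of the normalized $M^+_T$ is $B^T_1$. By It\^o's formula, its first coordinate is
\[
-\frac{(X_T\vee0)^2-(x_0\vee0)^2-\sigma_+^2H^+_T}{2\sigma_+T}
=-\frac{(Y^T_1)^2-\sigma_+^2}{2\sigma_+}+\oP(1)
=-\int_0^1Y^T_t\vd B^T_t+\oP(1).
\]
By \eqref{eq:Qminus} and \eqref{eq:skor}, $T^{-1/2}Q^-_T=\Lambda^TJ_-+\oP(1)$. Hence
\[
T^{-1/4}z\cdot M^-_T=\check B^T\big(\Lambda^Tz^\top J_-z\big)+\oP(1).
\]
Given $B^T$, the main term is centered Gaussian with variance $\Lambda^Tz^\top J_-z$. Since $z$ is arbitrary, the joint convergence follows by the Cram\'er-Wold device. The matrices $\Gamma_\pm$ are positive definite, because a.s.\ $\Lambda>0$ and $Y$ is not constant.

This proves Item i). Item ii) follows from \eqref{eq:mle} and the continuous mapping theorem.
\end{proof}

\begin{proof}[Proof of Item iii)]
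Work on the canonical space, and let $\delta=\theta'_\pm-\theta_\pm$. By Girsanov's theorem, the density of $\PP'$ with respect to $\PP$ up to time $T$ is
\begin{equation}\label{eq:girs}
\cR(T)=\exp\Big(\sigma_\pm^{-1}\delta\cdot M^\pm_T-\tfrac12\sigma_\pm^{-2}\delta^\top Q^\pm_T\delta\Big).
\end{equation}
On $A_\pm^c$ it is $\PP$-a.s.\ eventually constant, so $\cR(\infty)>0$ there. The Lebesgue decomposition gives $\PP'(E)\ge\EE[\cR(\infty)\ind{E}]$ for every event $E$. Thus $\PP'$-null subsets of $A_\pm^c$ are $\PP$-null. If an estimator tends to $\theta'_\pm$ in $\PP'$-probability on $A_\pm^c$, then a subsequence does so $\PP'$-a.s., and hence $\PP$-a.s., on $A_\pm^c$. This excludes convergence to $\theta_\pm$ under $\PP$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Let $\eta_*$ be the true parameter. Arguments about one side are written for $I_+$, and we drop the index $+$ from $Q,H,M,\phi,\psi$ and the estimators. They apply in the same way to $I_-$.

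Split the probability space into
\[
A_+,\qquad A'=\{0<H_\infty<\infty\},\qquad A''=\{H_\infty=0\}.
\]
The last two events are null unless $X$ is transient, in which case $\ell_T=1$. They have to be considered, because the correction on each side involves the estimates on the other. On $A''$, a.s.\ no observation falls in $I_+$, so the corresponding block of $\Phi_N$ is constant.

Let $D=\diag(d_1,d_2)$ denote $D^+_T$ when we work on $A_+$, and the identity when we work on $A'$. On both events, for large $T$,
\begin{equation}\label{eq:star}
d_1\ge d_2\ge\sqrt{\ell_T},\qquad D^{-1}Q_TD^{-1},\ \ DQ_T^{-1}D,\ \ D^{-1}M_T\ \text{ are }\OP(1).
\end{equation}
On $A_+$ this follows from Theorem~\ref{th:cont}. On $A'$, both $Q_T$ and $M_T$ are eventually constant, and $Q_\infty$ is positive definite because the occupation measure has no atoms.

Set $(\vartheta_*,v_*)=G_\Delta(\theta_+,\sigma_+^2)$ and
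\[
\varepsilon_k=\phi(\Xkk;\eta_*)-\Xk-\Delta f(\Xk)\cdot\vartheta_*,\qquad
M_{T,N}=\frac1{\sigma_+}\sum_kf_+(\Xk)\,\varepsilon_k .
\]
Then $\vartheta_N(\eta_*)=\vartheta_*+\sigma_+Q_{T,N}^{-1}M_{T,N}$. Next, let $u(y;\eta)=\phi(y;\eta)-y$ and $w(y;\eta)=\psi(y;\eta)-y^2$, and set
\begin{align*}
U_N(\eta)&=\sum_kf_+(\Xk)\,u(\Xkk;\eta),\\
V_N(\eta)&=\sum_k\ind{I_+}(\Xk)\big(w(\Xkk;\eta)-2\Xk u(\Xkk;\eta)\big).
\end{align*}
For a compact set $K\subset\cH$ write $\|g\|_K=\sup_K(|g|+|\nabla_\eta g|)$. We deduce the theorem from two lemmas, which are proved afterwards.

\begin{lemma}\label{lem:corr}
For every compact $K\subset\cH$, we have $\|U_N\|_K+\|V_N\|_K=\OP(\sqrt\Delta\,\ell_T)$.
\end{lemma}

\begin{lemma}\label{lem:oracle}
On $A_+$ and on $A'$, the three quantities
\[
D^{-1}(Q_{T,N}-Q_T)D^{-1},\qquad D^{-1}(M_{T,N}-M_T),\qquad d_2\big(v_N(\eta_*)-v_*\big)
\]
are $\OP(\Delta^{1/4})$.
\end{lemma}

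By \eqref{eq:star}, \eqref{eq:mle} and the first two bounds of Lemma~\ref{lem:oracle}, we have on $A_+$ and on $A'$
\begin{gather}
DQ_{T,N}^{-1}D=\OP(1),\qquad |Q_{T,N}^{-1}|+H_{T,N}^{-1}=\OP(d_2^{-2})=\OP(\ell_T^{-1}),\label{eq:inv}\\
D\big(\vartheta_N(\eta_*)-\vartheta_*\big)=D(\theta_T-\theta_+)+\OP(\Delta^{1/4})=\OP(1).\label{eq:or}
\end{gather}

\begin{proof}[Proof of Items i) and ii) of Theorem~\ref{th:main}]
\emph{Step 1: $\Phi_N$ is almost constant.} The functions $u$ and $w$ vanish at $\eta^{(0)}$. The definitions therefore give
\begin{align}
\vartheta_N&=\widehat\theta_N+Q_{T,N}^{-1}U_N,\label{eq:thetaU}\\
v_N&=v_N(\eta^{(0)})+H_{T,N}^{-1}\Big(V_N-2\Delta\,\widehat\theta_N\cdot U_N-\Delta\,U_N^\top Q_{T,N}^{-1}U_N\Big).\notag
\end{align}
Work on $A_+\cup A'$, and let $K\ni\eta_*$ be compact. By Lemma~\ref{lem:corr} and \eqref{eq:inv}, $\|\vartheta_N-\widehat\theta_N\|_K=\OP(\sqrt\Delta)$. With \eqref{eq:or}, this gives $\widehat\theta_N=\OP(1)$. It follows that $\|v_N-v_N(\eta^{(0)})\|_K=\OP(\sqrt\Delta)$. By Lemma~\ref{lem:oracle}, we then have $v_N(\eta^{(0)})\to\sigma_+^2$ in probability.

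By \eqref{eq:Ginv}, $G_\Delta^{-1}$ tends to the identity in $C^1$ on compact sets. We apply the above to both sides, recalling that a block is constant on its event $A''$. We conclude that $\eta^{(1)}$ is tight in $\cH$, and that
\[
\|\Phi_N-\eta^{(1)}\|_K=\OP(\sqrt\Delta)\qquad\text{for every compact }K\subset\cH .
\]

\emph{Step 2: the fixed point.} Given $\delta>0$, choose a compact $K_0\subset\cH$ with $\PP(\eta^{(1)}\in K_0)\ge1-\delta$ for large $N$. Let $K\subset\cH$ be a compact convex neighborhood of $K_0\cup\{\eta_*\}$. For large $N$, with probability at least $1-2\delta$, we have $\eta^{(1)}\in K_0$, and $\Phi_N$ is a $\frac12$-Lipschitz map of $K$ into itself. On this event the iterates converge to a fixed point $\widetilde\eta_N\in K$, and
\[
|\widetilde\eta_N-\eta_*|\le2\,|\Phi_N(\eta_*)-\eta_*| .
\]
Each block on the right is $\OP(\ell_T^{-1/2})$. On $A_+\cup A'$ this follows from \eqref{eq:or} and Lemma~\ref{lem:oracle}. On $A''$ it holds because $\ell_T=1$. As $\delta$ is arbitrary, $\widetilde\eta_N$ is tight in $\cH$, it is a fixed point with probability tending to one, and $\widetilde\eta_N-\eta_*=\OP(\ell_T^{-1/2})$.

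\emph{Step 3: comparison with the MLE.} Work on $A_+$. With probability tending to one,
\[
G_\Delta(\widetilde\theta_N,\widetilde\sigma_N^2)=\big(\vartheta_N(\widetilde\eta_N),v_N(\widetilde\eta_N)\big).
\]
Step 1 thus gives $\widetilde\sigma_N^2\to\sigma_+^2$ in probability. By Lemma~\ref{lem:corr} and Step 2, $U_N(\widetilde\eta_N)-U_N(\eta_*)=\OP(\sqrt{\Delta\ell_T})$. Hence
\[
D\big(\vartheta_N(\widetilde\eta_N)-\vartheta_N(\eta_*)\big)
=(DQ_{T,N}^{-1}D)\,D^{-1}\big(U_N(\widetilde\eta_N)-U_N(\eta_*)\big)=\OP(\sqrt\Delta).
\]
The Jacobian of the map $\vartheta\mapsto(a,b)$ in \eqref{eq:Ginv} is lower triangular, and it equals $\mathrm{Id}+O(\Delta)$ on compact sets. Since $d_2\le d_1$, this remains true after multiplication by $D$ on the left and by $D^{-1}$ on the right. With \eqref{eq:or} we obtain
\[
D(\widetilde\theta_N-\theta_+)=\big(\mathrm{Id}+\OP(\Delta)\big)D\big(\vartheta_N(\widetilde\eta_N)-\vartheta_*\big)=D(\theta_T-\theta_+)+\OP(\Delta^{1/4}).
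\]
This is Item i).

For an active side we have $(D^+_T)^{-1}\to0$. Also, $Q_T,Q_{T,N},M_T,M_{T,N}$ vanish on $A''$. So Lemma~\ref{lem:oracle} gives, on the whole space,
\begin{equation}\label{eq:whole}
(D^+_T)^{-1}(Q_{T,N}-Q_T)(D^+_T)^{-1}=\oP(1),\qquad (D^+_T)^{-1}(M_{T,N}-M_T)=\oP(1).
\end{equation}
Item ii) follows from Item i), \eqref{eq:whole} and Theorem~\ref{th:cont}.
\end{proof}

\begin{proof}[Proof of Item iii) of Theorem~\ref{th:main}]
The ratio $\cR^c_N$ is the product over the active sides of \eqref{eq:girs}, with $\delta=(D^\pm_T)^{-1}h_\pm$. By Theorem~\ref{th:cont}, $\log\cR^c_N$ converges in law to the right-hand side of \eqref{eq:LR}.

The exponential of this limit has mean one. Indeed, integrating over $\cN_\pm$ removes the factors of the non-neutral sides. What may remain is the stochastic exponential of $\int g(Y)\vd B$ at time $1$, with $g$ of linear growth. Since $\max_{t\le1}|Y_t|$ has Gaussian tails, Novikov's criterion applies on short subintervals \cite[Corollary~3.5.14]{KS}. As $\EE\cR^c_N=1$, the sequence $(\cR^c_N)$ is therefore uniformly integrable.

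Define $\cR'_N$ like $\cR^c_N$, with $M^\pm_{T,N},Q^\pm_{T,N}$ in place of $M^\pm_T,Q^\pm_T$. It is a function of the sample, and $\cR'_N-\cR^c_N\to0$ in probability by \eqref{eq:whole}. Now $\cR_N$ is the conditional expectation of $\cR^c_N$ given the sample. So, for every $\lambda>0$,
\[
\EE|\cR_N-\cR^c_N|\le2\,\EE|\cR^c_N-\cR'_N\wedge\lambda|
\le2\,\EE\big[\cR^c_N\ind{\{\cR^c_N>\lambda\}}\big]+2\,\EE|\cR^c_N\wedge\lambda-\cR'_N\wedge\lambda| .
\]
Let $N\to\infty$ and then $\lambda\to\infty$. Finally, $\log\cR^c_N$ is tight, so $\log\cR_N-\log\cR^c_N\to0$ in probability. This gives \eqref{eq:LR}.
\end{proof}

\subsubsection{Visits to the threshold}

Let $Z_k=\max_{t_k\le t\le t_{k+1}}|X_t|$, and let $E_k$ be the event that $X$ vanishes somewhere in $[t_k,t_{k+1}]$.

\begin{lemma}\label{lem:visits}
There is $c>0$ with the following property. For all $p,\lambda\ge0$ and $\gamma>0$ there are $C,\Delta_0>0$ such that, for $\Delta\le\Delta_0$, $x\in\RR$ and $n\ge1$,
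\begin{align}
\EE_x\big[Z_0^pe^{\lambda Z_0^2}\ind{E_0}\big]&\le C\Delta^{p/2}e^{-cx^2/\Delta},\label{eq:v1}\\
\EE_x\sum_{k<n}e^{-\gamma\Xk^2/\Delta}&\le C\Delta^{-1/2}\ell_{n\Delta},\label{eq:v2}\\
\EE_x\sum_{k<n}Z_k^pe^{\lambda Z_k^2}\ind{E_k}&\le C\Delta^{(p-1)/2}\ell_{n\Delta}.\label{eq:v3}
\end{align}
\end{lemma}

\begin{proof}
Choose $C_0\ge1$ with $|\mu(y)|\le C_0(1+|y|)$, and let $C_0\Delta\le1/2$. The variable $W^*=\max_{t\le\Delta}|\int_0^t\sigma(X_s)\vd W_s|$ satisfies
\[
\PP_x(W^*>z\sqrt\Delta)\le2e^{-z^2/(2\bar\sigma^2)},\qquad z>0 .
\]
On $E_0$, integrating \eqref{eq:sde} from a zero of $X$ gives $Z_0\le C_0\Delta(1+Z_0)+2W^*$, and so $Z_0\le2C_0\Delta+4W^*$. Hence there is $c>0$ such that $\EE_x[e^{3cZ_0^2/\Delta}\ind{E_0}]$ is bounded in $x$ and $\Delta$. Since $Z_0\ge|x|$, for $\lambda\Delta\le c$ we have
\[
Z_0^pe^{\lambda Z_0^2}\le C\Delta^{p/2}e^{2cZ_0^2/\Delta}\le C\Delta^{p/2}e^{-cx^2/\Delta}e^{3cZ_0^2/\Delta}.
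\]
This proves \eqref{eq:v1}.

Integrating from time $0$ gives, on the whole space, $Z_0\le2|x|+2C_0\Delta+2W^*$. So $Z_0^2\le8x^2+C\Delta$ with probability at least $1/2$, and
\[
e^{-\gamma x^2/\Delta}\le\frac C\Delta\,\EE_x\int_0^\Delta e^{-\gamma X_t^2/(8\Delta)}\vd t .
\]
By the Markov property, (F2) and Lemma~\ref{lem:loc}, the left-hand side of \eqref{eq:v2} is at most
\[
\frac{C\ell_{n\Delta}}\Delta\int e^{-\gamma y^2/(8\Delta)+Cy^2}\vd y\le C\Delta^{-1/2}\ell_{n\Delta}
\]
for small $\Delta$. Finally, \eqref{eq:v3} follows from the Markov property, \eqref{eq:v1}, and \eqref{eq:v2} with $\gamma=c$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:corr}}

On $I_-$, by \eqref{eq:ode}, the vector $(1,\phi,\phi',\psi,\psi')$ solves a linear system whose matrix is affine in $y$ and smooth in $\eta$. Its initial value does not depend on $\eta$. Apply Gronwall's inequality to this system and to its derivative in $\eta$, and then differentiate the equations in $y$. We find that $\phi,\psi,\nabla_\eta\phi,\nabla_\eta\psi$ and their first four derivatives in $y$ are bounded by $Ce^{Cy^2}$ on $I_-$, uniformly in $\eta\in K$.

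The functions $u,w,u',w'$ vanish at $y=0$ for every $\eta$. By Taylor's formula,
\[
\|u(y;\cdot)\|_K+\|w(y;\cdot)\|_K\le Cy^2e^{Cy^2}\ind{I_-}(y).
\]
If $\Xk\in I_+$ and $\Xkk\in I_-$, then $E_k$ occurs. Hence
\[
\|U_N\|_K+\|V_N\|_K\le C\sum_kZ_k^2e^{CZ_k^2}\ind{E_k},
\]
and we conclude by \eqref{eq:v3} with $p=2$. \qed

\subsubsection{Proof of Lemma~\ref{lem:oracle}}

Fix one of the events $A_+$, $A'$. Then $D$ is deterministic, and all orders of magnitude below are meant on that event. Here $\phi$ and $\psi$ are taken at $\eta_*$. A real continuous local martingale $R$ started at $0$ satisfies
\[
\PP\big(|R_T|>\lambda\delta,\ \langle R\rangle_T\le\lambda\delta^2\big)\le2e^{-\lambda/2}.
\]
So, on any event, a bracket of order $\OP(\delta_N^2)$ gives a martingale of order $\OP(\delta_N)$.

\emph{Step 1: notation and two bounds.} For $t\in[t_k,t_{k+1})$ write $\ut=t_k$ and $Z(t)=Z_k$, and set
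\[
\bar x_t=\Xk+(t-t_k)\,\rho\big(a_+(t-t_k)\big)\,f(\Xk)\cdot\theta_+,\qquad
\omega_t=\int_{\ut}^te^{-a_+(t-s)}\ind{I_+}(X_s)\vd W_s .
\]
On each sampling interval, $\bar x$ solves $\bar x'=b_+-a_+\bar x$ and starts from $\Xk$.

Let $\cV$ be the union of the intervals $[t_k,t_{k+1})$, $k<N$, for which $E_k$ occurs. Let $\cI$ be the union of the other intervals for which $\Xk\in I_+$. On $\cI$ the path stays in $I_+$, and $X_t=\bar x_t+\sigma_+\omega_t$. Outside $\cI\cup\cV$, neither $X_t$ nor $X_{\ut}$ belongs to $I_+$. For every fixed $C$,
\begin{equation}\label{eq:two}
\int_{\cV}e^{CZ(t)^2}\vd t=\OP(\sqrt\Delta\,\ell_T),\qquad \int_0^T\omega_t^2\vd t=\OP(\Delta d_2^2).
\end{equation}
The first bound follows from \eqref{eq:v3} with $p=0$. For the second, insert the factor $\ind{\{H_s\le\lambda d_2^2\}}$ in the definition of $\omega$. By It\^o's isometry, the modified integral has mean at most $C\lambda\Delta d_2^2$. The modification has no effect on $\{H_T\le\lambda d_2^2\}$, and $H_T=\OP(d_2^2)$ by \eqref{eq:star}.

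\emph{Step 2: the matrix $Q_{T,N}$.} On $\cI$ we have $|X_t-X_{\ut}|\le C\Delta(1+|X_{\ut}|)+C|\omega_t|$. For small $\Delta$ this implies $|X_t-X_{\ut}|\le C\Delta|f(X_t)|+C|\omega_t|$. Therefore
\[
\int_{\cI}|X_t-X_{\ut}|^2\vd t\le C\Delta^2\tr Q_T+C\int_0^T\omega_t^2\vd t=\OP(\Delta d_1^2).
\]
Let $F_t=D^{-1}f_+(X_t)$. On $\cI$, only the first coordinate of $F_t-F_{\ut}$ can be nonzero. Hence
\begin{equation}\label{eq:F}
\int_0^T|F_t-F_{\ut}|^2\vd t\le\frac1{d_1^2}\int_{\cI}|X_t-X_{\ut}|^2\vd t+\frac C{\ell_T}\int_{\cV}\big(1+Z(t)^2\big)\vd t=\OP(\sqrt\Delta).
\end{equation}
By \eqref{eq:star}, $\int_0^T|F_t|^2\vd t=\OP(1)$. The Cauchy-Schwarz inequality now gives
\[
D^{-1}(Q_{T,N}-Q_T)D^{-1}=\int_0^T\big(F_{\ut}F_{\ut}^\top-F_tF_t^\top\big)\vd t=\OP(\Delta^{1/4}).
\]

\emph{Step 3: the vector $M_{T,N}$.} It\^o's formula applies to $\phi$ and $\psi$, since their derivatives are locally Lipschitz. Suppose $\Xk\in I_+$. Then $\phi(X_t)-\bar x_t$ vanishes at $t_k$, and by \eqref{eq:ode}, on $[t_k,t_{k+1})$,
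\[
\mathrm d\big(\phi(X_t)-\bar x_t\big)=-a_+\big(\phi(X_t)-\bar x_t\big)\vd t+\phi'(X_t)\sigma(X_t)\vd W_t .
\]
This holds whether or not the path crosses the threshold. Hence
\[
\varepsilon_k=\int_{t_k}^{t_{k+1}}\gamma_t\vd W_t,\qquad\gamma_t=e^{-a_+(\ut+\Delta-t)}\phi'(X_t)\sigma(X_t),
\]
and
\[
D^{-1}(M_{T,N}-M_T)=\int_0^T\Big(F_{\ut}-F_t+\big(\gamma_t/\sigma_+-1\big)F_{\ut}\Big)\vd W_t .
\]
On $\cI$ we have $|\gamma_t/\sigma_+-1|\le C\Delta$. On $\cV$ we have $|(\gamma_t/\sigma_+-1)F_{\ut}|^2\le C\ell_T^{-1}e^{CZ(t)^2}$, by the bound on $\phi'$ in the proof of Lemma~\ref{lem:corr}. By \eqref{eq:two} and \eqref{eq:F}, the bracket is $\OP(\sqrt\Delta)$. This proves the second bound, so \eqref{eq:inv} and \eqref{eq:or} are now available.

\emph{Step 4: the variance.} Suppose again $\Xk\in I_+$, and let $P_t=\psi(X_t)-2\bar x_t\phi(X_t)+\bar x_t^2$ on $[t_k,t_{k+1})$. Then $P_{t_k}=0$, and by \eqref{eq:ode},
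\[
\mathrm dP_t=(\sigma_+^2-2a_+P_t)\vd t+\pi_t\vd W_t,\qquad \pi_t=\big(\psi'(X_t)-2\bar x_t\phi'(X_t)\big)\sigma(X_t).
\]
So the left limit of $P$ at $t_{k+1}$ is $\Delta v_*+\chi_k$, where $\chi_k=\int_{t_k}^{t_{k+1}}e^{-2a_+(t_{k+1}-t)}\pi_t\vd W_t$. The left limit of $\bar x$ there is $\Xk+\delta_k$, where $\delta_k=\Delta f(\Xk)\cdot\vartheta_*$. It follows that
\[
\psi(\Xkk)-2\Xk\phi(\Xkk)+\Xk^2=\Delta v_*+\chi_k+2\delta_k\varepsilon_k+\delta_k^2 .
\]
Sum over $k$ and use $\vartheta_N(\eta_*)=\vartheta_*+\sigma_+Q_{T,N}^{-1}M_{T,N}$. The terms containing $\vartheta_*$ cancel, and
\[
H_{T,N}\big(v_N(\eta_*)-v_*\big)=\sum_k\ind{I_+}(\Xk)\chi_k-\Delta\sigma_+^2\,M_{T,N}^\top Q_{T,N}^{-1}M_{T,N}.
\]
The last term is $\OP(\Delta)$. We have $\pi_t=2\sigma_+^2\omega_t$ on $\cI$ and $|\pi_t|\le Ce^{CZ(t)^2}$ on $\cV$. By \eqref{eq:two}, the sum on the right has bracket $\OP(\sqrt\Delta\,d_2^2)$, so it is $\OP(\Delta^{1/4}d_2)$. Since $H_{T,N}^{-1}=\OP(d_2^{-2})$, the third bound follows. \qed

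\subsection{Proof of Theorem~\ref{th:euler}}

The bias comes from a law of large numbers for the crossings. At a fixed horizon such laws are known, see \cite{jacod98,mazzonetto}. We need one for a growing horizon. Let $\varphi$ be the standard Gaussian density.

\begin{lemma}\label{lem:lln}
Let $X$ be recurrent, $p\in\{2,3\}$, $T_N\to\infty$ and $\Delta_N\to0$. Set
\[
\xi_k=\Delta^{-(p-1)/2}|\Xkk|^p\,\ind{I_\pm}(\Xk)\ind{I_\mp}(\Xkk),\qquad
\kappa=\frac{\sigma_\mp^p\int_\RR|z|^{p+1}\varphi(z)\vd z}{(p+1)(\sigma_++\sigma_-)} .
\]
Then $\sum_k\xi_k=\kappa L_T+\oP(\ell_T)$.
\end{lemma}

\begin{proof}[Proof of Item i) of Theorem~\ref{th:euler}]
We keep the notation of the previous subsection and work on $A_+$. Consistency follows from \eqref{eq:or}, since $\widehat\theta_N=\vartheta_N(\eta_*)+\OP(\sqrt\Delta)$. By \eqref{eq:thetaU} and \eqref{eq:or},
\begin{equation}\label{eq:bias}
D(\widehat\theta_N-\theta_T)=\big(\rho(a_+\Delta)-1\big)D\theta_+-DQ_{T,N}^{-1}U_N(\eta_*)+\OP(\Delta^{1/4}).
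\end{equation}
Note that $\rho(a_+\Delta)-1=-\frac12a_+\Delta\,(1+O(\Delta))$.

Suppose the side is not restoring. Then $\ell_T\le\sqrt T=d_2$. By Lemma~\ref{lem:corr} and \eqref{eq:inv}, the second term in \eqref{eq:bias} is $\OP(\sqrt\Delta)$. The first term vanishes if $a_+=0$. If $a_+<0$, it equals $\Delta e^{|a_+|T}(\mathfrak b_++o(1))$.

Suppose the side is restoring. As it is active, $X$ is recurrent and $D=\sqrt{\ell_T}\,\mathrm{Id}$. The proof of Theorem~\ref{th:cont} shows that $L_T/\ell_T\to\Lambda>0$ in law. So $Q_{T,N}/L_T\to J_+$ in probability, by (F3) and Lemma~\ref{lem:oracle}.

Let $p=2$ if $b_+\ne b_-$, and $p=3$ otherwise. We now restore the signs $\pm$. By \eqref{eq:series} and the bounds in the proof of Lemma~\ref{lem:corr}, for $y\in I_\mp$,
\[
\phi_\pm(y;\eta_*)-y=c_py^p+O\big(|y|^{p+1}e^{Cy^2}\big),\qquad
c_p=\begin{cases}(b_\pm-b_\mp)/\sigma_\mp^2&\text{if }p=2,\\(a_\mp-a_\pm)/(3\sigma_\mp^2)&\text{if }p=3.\end{cases}
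\]
Also $|f(\Xk)-\mathbf e|\le Z_k$. By \eqref{eq:v3},
\[
U^\pm_N(\eta_*)=(\mp1)^pc_p\,\Delta^{(p-1)/2}\Big(\sum_k\xi_k\Big)\mathbf e+\OP(\Delta^{p/2}\ell_T).
\]
Lemma~\ref{lem:lln} then gives
\[
D^\pm_T(Q^\pm_{T,N})^{-1}U^\pm_N(\eta_*)=\epsilon_N^\pm\Big((\mp1)^pc_p\,\kappa\,J_\pm^{-1}\mathbf e+\oP(1)\Big).
\]
Since $\int|z|^3\varphi(z)\vd z=2\sqrt{2/\pi}$ and $\int z^4\varphi(z)\vd z=3$, the constant $(\mp1)^pc_p\kappa$ equals
\[
\frac{2\sqrt2\,(b_\pm-b_\mp)}{3\sqrt\pi\,(\sigma_++\sigma_-)}\quad\text{if }p=2,\qquad
\frac{(a_+-a_-)\,\sigma_\mp}{4(\sigma_++\sigma_-)}\quad\text{if }p=3 .
\]
The first term in \eqref{eq:bias} is $o(\epsilon^\pm_N)$ if $p=2$, and $\epsilon^\pm_N(-\frac12a_\pm\theta_\pm+o(1))$ if $p=3$. This proves the expansion.
\end{proof}

\begin{proof}[Proof of Item ii) of Theorem~\ref{th:euler}]
Sufficiency follows from Item i) and Theorem~\ref{th:cont}.

For necessity, we first check that $\mathfrak b_\pm\ne0$ for restoring and explosive sides. Only the restoring case with $b_+=b_-$ needs an argument. Since $\mu\vd m=\frac12(1/S')'\vd x$, an integration by parts shows that the first coordinate of $J_\pm\mathfrak b_\pm$ is
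\[
\frac{a_\pm}2\int_{I_\pm}x\,\mu(x)\,m(\mathrm dx)=-\frac{a_\pm\sigma_\pm^2}4\,m(I_\pm).
\]
This is nonzero if $a_\pm\ne0$. If $a_\pm=0$, then $\mp b_\mp>0$, and recurrence forces $a_\mp>0$. In that case $\mathfrak b_\pm$ is a nonzero multiple of $J_\pm^{-1}\mathbf e$.

Now suppose that $\epsilon^\pm_N\to\epsilon\in(0,\infty]$ along a subsequence, and condition on $A_\pm$. If $\epsilon=\infty$, the normalized error is not tight. Otherwise, its limit law is that of $\sigma_\pm\Gamma_\pm^{-1}\Xi_\pm$ translated by $\epsilon\mathfrak b_\pm\ne0$. No probability law is invariant under a nonzero translation, so \eqref{eq:limit} fails.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lln}]
We treat the upper sign.

\emph{Step 1: one sampling interval.} Let $g_\Delta(x)=\Delta^{-1}\EE_x\xi_0$, which vanishes on $I_-$. By \eqref{eq:v1},
\begin{equation}\label{eq:g}
0\le g_\Delta(x)\le C\Delta^{-1/2}e^{-cx^2/\Delta}.
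\end{equation}
Fix $z>0$. Under $\PP_{z\sqrt\Delta}$, the law of $(X_t)_{t\le\Delta}$ has relative entropy $O(\Delta)$ with respect to the driftless law, by Girsanov's theorem. By Pinsker's inequality and scaling, the law of $X_\Delta/\sqrt\Delta$ tends in total variation to that of the driftless process at time $1$, started at $z$. By \cite{KW} (the formula is also recalled in \cite{MP}), the latter has density
\[
\frac{2\sigma_+}{\sigma_-(\sigma_++\sigma_-)}\,\varphi\Big(\frac z{\sigma_+}+\frac{|y|}{\sigma_-}\Big)\qquad\text{at }y<0 .
\]
The bound \eqref{eq:v1}, with exponent $2p$, provides uniform integrability. Hence
\[
\sqrt\Delta\,g_\Delta(z\sqrt\Delta)\longrightarrow\frac{2\sigma_+\sigma_-^p}{\sigma_++\sigma_-}\int_0^\infty y^p\varphi\Big(\frac z{\sigma_+}+y\Big)\vd y .
\]
By \eqref{eq:g} and dominated convergence,
\begin{equation}\label{eq:mass}
\int g_\Delta\vd m\longrightarrow\frac{2\sigma_-^p}{\sigma_++\sigma_-}\int_0^\infty\!\!\int_0^\infty y^p\varphi(x+y)\vd y\vd x=\kappa .
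\end{equation}

\emph{Step 2: second moment of a block.} Fix $\tau_0\le1$ so small that \eqref{eq:v1} with $p=\lambda=0$, and \eqref{eq:v2} with $\gamma=c/4$, hold for all lags up to $\tau_0$. Let $n=\lfloor\tau_0/\Delta\rfloor$ and $\tau=n\Delta$, so that $\tau\in[\tau_0/2,\tau_0]$ for large $N$. Set
\[
R_i=\sum_{in\le k<(i+1)n}\xi_k-\kappa\big(L_{(i+1)\tau}-L_{i\tau}\big),\qquad e_N(x)=\EE_xR_0 .
\]
By \eqref{eq:v3} and Lemma~\ref{lem:loc}, for all $j\ge1$,
\begin{equation}\label{eq:add}
\sup_x\EE_x\Big[\sum_{k<j}(\xi_k+\xi_k^2)+L_{j\Delta}\Big]\le C\ell_{j\Delta}.
\end{equation}
Write
\[
\Big(\sum_{k<n}\xi_k\Big)^2=\sum_{k<n}\xi_k^2+2\sum_{k<n}\xi_k\sum_{k<l<n}\xi_l,\qquad L_\tau^2=2\int_0^\tau(L_\tau-L_t)\vd L_t .
\]
The Markov property and \eqref{eq:add} then give
\begin{equation}\label{eq:R2}
\EE_xR_0^2\le C\,\EE_x\Big[\sum_{k<n}(\xi_k+\xi_k^2)+L_\tau\Big]\le C .
\end{equation}
Moreover, $R_0=0$ unless $X$ vanishes somewhere in $[0,\tau]$. The Cauchy-Schwarz inequality and \eqref{eq:v1} at lag $\tau$ yield
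\begin{equation}\label{eq:etail}
|e_N(x)|\le Ce^{-cx^2/(2\tau)}.
\end{equation}

\emph{Step 3: mean of a block.} We show that $\|e_N\|_\infty\to0$. By \eqref{eq:etail}, it suffices to consider $x$ in a compact set. By (F2),
\[
e_N(x)=\Delta\sum_{k<n}\EE_xg_\Delta(\Xk)-\kappa\int_0^\tau q_t(x,0)\vd t .
\]
Let $0<\delta<\tau_0/4$ and $j=\lceil\delta/\Delta\rceil$. By \eqref{eq:add}, the times before $t_j$ contribute at most $C\sqrt{\delta+\Delta}$ to each term. For $j\le k<n$,
\[
\EE_xg_\Delta(\Xk)=\int q_{t_k}(x,y)g_\Delta(y)\,m(\mathrm dy)=\kappa\,q_{t_k}(x,0)+o(1),
\]
uniformly in $k$ and $x$. Indeed, outside any neighborhood of $0$, the function $g_\Delta$ tends to $0$ both uniformly and in $L^1(m)$, by \eqref{eq:g}. Near $0$ we use \eqref{eq:mass} and the uniform continuity of $q$ on compact sets. By the same continuity, the Riemann sum over $[t_j,\tau]$ differs from the integral by $o(1)$. Let $N\to\infty$ and then $\delta\to0$.

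\emph{Step 4: summing the blocks.} Let $\nu=\lfloor N/n\rfloor$. The variables $R_i-e_N(X_{i\tau})$ are martingale differences. By \eqref{eq:R2} and \eqref{eq:add}, their sum over $i<\nu$ has second moment at most $\sum_{i<\nu}\EE R_i^2\le C\ell_T$. By \eqref{eq:etail}, and by \eqref{eq:v2} at lag $\tau$,
\[
\EE\sum_{i<\nu}|e_N(X_{i\tau})|\le C\|e_N\|_\infty^{1/2}\,\EE\sum_{i<\nu}e^{-cX_{i\tau}^2/(4\tau)}\le C\|e_N\|_\infty^{1/2}\,\ell_T .
\]
The last, incomplete block is bounded in $L^1$, by \eqref{eq:add}. Since $\ell_T\to\infty$, we obtain $\EE|\sum_k\xi_k-\kappa L_T|=o(\ell_T)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

By Theorem~\ref{th:main}, conditionally on $A_\pm$, the statistic in Item i) converges in law to $\Xi_\pm^\top\Gamma_\pm^{-1}\Xi_\pm$. Since the side is not neutral, this equals $|\cN_\pm|^2$.

In Item ii) the process is ergodic, and $\phi_\pm(y;\eta_*)=y$ for all $y$. Hence $\widehat\theta^\pm_N=\vartheta^\pm_N(\eta_*)$, and $\vartheta_*$ is the same for both sides. By \eqref{eq:or},
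\[
\sqrt T(\widehat\theta^+_N-\widehat\theta^-_N)=\sqrt T(\theta^+_T-\theta^-_T)+\oP(1).
\]
By Theorem~\ref{th:cont}, the limit is centered Gaussian with covariance $\sigma_+^2\Gamma_+^{-1}+\sigma_-^2\Gamma_-^{-1}$. By Theorem~\ref{th:main}, $T\widetilde\sigma_{\pm,N}^2(Q^\pm_{T,N})^{-1}\to\sigma_\pm^2\Gamma_\pm^{-1}$ in probability, and the claim follows. \qed

\begin{small}
\begin{thebibliography}{99}

\bibitem{BS} B.~M. Bibby and M.~S{\o}rensen. Martingale estimation functions for discretely observed diffusion processes. \emph{Bernoulli} 1 (1995), 17--39.

\bibitem{BHR} J.~Brutsche, S.~Hahn and A.~Rohde. Self-organized regime switching in null-recurrent dynamics. arXiv:2604.25368, 2026.

\bibitem{cheng} Y.~Cheng. Filter stability and local asymptotic normality for hidden switching diffusions. arXiv:2612.21780, 2026.

\bibitem{GTY} J.~Gao, D.~Tj{\o}stheim and J.~Yin. Estimation in threshold autoregressive models with a stationary and a unit root regime. \emph{J. Econometrics} 172 (2013), 1--13.

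\bibitem{HZ} Y.~Han and D.~Zhang. Statistical inference for multi-regime threshold Ornstein-Uhlenbeck processes. arXiv:2403.18255, 2024.

\bibitem{HK} R.~H\"opfner and Yu.~Kutoyants. On a problem of statistical inference in null recurrent diffusions. \emph{Stat. Inference Stoch. Process.} 6 (2003), 25--42.

\bibitem{HX} Y.~Hu and Y.~Xi. Parameter estimation for threshold Ornstein-Uhlenbeck processes from discrete observations. arXiv:2011.10793, 2020.

\bibitem{IM} K.~It\^o and H.~P. McKean. \emph{Diffusion Processes and their Sample Paths}. Springer, 1965.

\bibitem{jacod98} J.~Jacod. Rates of convergence to the local time of a diffusion. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 34 (1998), 505--544.

\bibitem{jacod} J.~Jacod. Parametric inference for discretely observed non-ergodic diffusions. \emph{Bernoulli} 12 (2006), 383--401.

\bibitem{KS} I.~Karatzas and S.~E. Shreve. \emph{Brownian Motion and Stochastic Calculus}. Second edition, Springer, 1991.

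\bibitem{KW} J.~Keilson and J.~A. Wellner. Oscillating Brownian motion. \emph{J. Appl. Probab.} 15 (1978), 300--310.

\bibitem{KeS} M.~Kessler and M.~S{\o}rensen. Estimating equations based on eigenfunctions for a discretely observed diffusion process. \emph{Bernoulli} 5 (1999), 299--314.

\bibitem{kutoyants} Yu.~A. Kutoyants. On identification of the threshold diffusion processes. \emph{Ann. Inst. Statist. Math.} 64 (2012), 383--413.

\bibitem{LCY} L.~Le Cam and G.~L. Yang. On the preservation of local asymptotic normality under information loss. \emph{Ann. Statist.} 16 (1988), 483--520.

\bibitem{legall} J.-F. Le Gall. One-dimensional stochastic differential equations involving the local times of the unknown process. In \emph{Stochastic Analysis and Applications}, Lecture Notes in Math. 1095, Springer, 1984, 51--82.

\bibitem{LP} A.~Lejay and P.~Pigato. Maximum likelihood drift estimation for a threshold diffusion. \emph{Scand. J. Stat.} 47 (2020), 609--637. arXiv:1803.05408.

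\bibitem{LLS} W.~Liu, S.~Ling and Q.-M. Shao. On non-stationary threshold autoregressive models. \emph{Bernoulli} 17 (2011), 969--986.

\bibitem{mazzonetto} S.~Mazzonetto. Rates of convergence to the local time of oscillating and skew Brownian motions. arXiv preprint, 2019.

\bibitem{MN} S.~Mazzonetto and B.~Nieto. Parameters estimation of a threshold Chan-Karolyi-Longstaff-Sanders process from continuous and discrete observations. \emph{Scand. J. Stat.}, 2025.

\bibitem{MP} S.~Mazzonetto and P.~Pigato. Drift estimation of the threshold Ornstein-Uhlenbeck process from continuous and discrete observations. \emph{Statist. Sinica} 34 (2024), 313--336. arXiv:2008.12653.

\bibitem{PCT} D.~T. Pham, K.~S. Chan and H.~Tong. Strong consistency of the least squares estimator for a non-ergodic threshold autoregressive model. \emph{Statist. Sinica} 1 (1991), 361--369.

\bibitem{RY} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}. Third edition, Springer, 1999.

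\bibitem{shimizu} Y.~Shimizu. Local asymptotic mixed normality for discretely observed non-recurrent Ornstein-Uhlenbeck processes. \emph{Ann. Inst. Statist. Math.} 64 (2012), 193--211.

\bibitem{suchan} F.~Su and K.-S. Chan. Quasi-likelihood estimation of a threshold diffusion process. \emph{J. Econometrics} 189 (2015), 473--484.

\bibitem{vZ} H.~van Zanten. A multivariate central limit theorem for continuous local martingales. \emph{Statist. Probab. Lett.} 50 (2000), 229--235.

\end{thebibliography}
\end{small}

\end{document}
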